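\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1:} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{An Unbounded Approximation Advantage of\\ Complex-Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much a shallow network gains from complex-valued neurons is a basic question about complex-valued learning. Zhang, Gao and Zhou stated that some radial function on $\R^{2d}$ is approximated by a complex-reaction network of width $O(d^{3.75})$, while real-valued networks need exponential width. We prove that the gap is unbounded. For every $d\ge2$, there are a radial function and a probability measure for which \emph{two} complex neurons reach any accuracy, while the error of real-valued networks decays as slowly in the width as one prescribes, whatever their weights and activations. An exponential gap remains, with $d+6$ complex neurons, when the complex weights and the input density are at most $2^{O(d^2)}$. Under the uniform measure on the ball, in contrast, the gap for radial functions is at most cubic. This last analysis also refutes a lemma on which the earlier proof relies.
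\end{abstract}

\section{Introduction}
Real-valued networks with one hidden layer are universal approximators \cite{llps}, but they may have to be very wide. Eldan and Shamir \cite{es} found a radial function that requires exponential width under a heavy-tailed measure. Exponential lower bounds for networks with restricted weights are known on a product of spheres \cite{daniely} and under the Gaussian measure \cite{bgo}. Safran \cite{safran} recently treated ReLU networks with unrestricted weights, for a $1$-Lipschitz target on a domain of exponential radius.

Complex-valued networks are a practical alternative for data such as audio and images \cite{trabelsi}. A complex neuron reads two real projections of its input instead of one, and it is natural to ask how many real neurons it is worth.

On the theoretical side, Voigtlaender \cite{voigt} characterized the universal complex activations. Zhang, Gao and Zhou \cite{zgz} introduced complex-reaction networks. Their main approximation result \cite[Theorem 2]{zgz} states that, for some measure and some radial function on $\R^{2d}$, complex width $O(d^{3.75})$ suffices, while real width $ce^{cd}$ leaves a constant error. Its proof is not valid, as we explain in Section~\ref{sec:uniform}. Wu et al.\ \cite{wu23,wu26} showed that a real-valued network of finite width cannot learn a non-degenerate complex neuron to zero error. Geuchen et al.\ \cite{gssv} obtained a polynomial gap: with a specially designed activation, $N$ complex neurons approximate functions of smoothness $r$ at the optimal rate $N^{-r/(2d-2)}$, against $N^{-r/(2d-1)}$ for real neurons. We know of no earlier valid proof of a superpolynomial gap at constant error.

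We prove the statement of \cite{zgz} in a much stronger form, for the same complex activation:
\begin{itemize}
\item The complex width drops from $O(d^{3.75})$ to $2$, for every accuracy. The real width that is ruled out grows from $ce^{cd}$ to any prescribed number, and the real error can be brought arbitrarily close to that of the zero network (Theorem~\ref{thm:main}).
\item With weights and density at most $2^{O(d^2)}$, a network of $d+6$ complex neurons has error at most $2^{-d}$, while $N$ real neurons have error at least $1-2^{7-d}N$ (Theorem~\ref{thm:weights}).
\item The choice of measure matters. For radial functions under the uniform measure on the ball, $48N^3$ real neurons with polynomial activations match the error of $N$ complex neurons up to a factor of two (Theorem~\ref{thm:uniform}).
\end{itemize}

Section~\ref{sec:pre} fixes the models. Sections~\ref{sec:approx}, \ref{sec:weights} and~\ref{sec:uniform} treat the three theorems in turn, and Section~\ref{sec:conc} lists open questions. The supporting lemmas are proved in the appendix.

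\section{Complex-Reaction Networks}\label{sec:pre}
We identify $\C^d$ with $\R^{2d}$ and write $[\cdot]_R$ and $[\cdot]_I$ for real and imaginary parts. As in \cite{zgz}, a one-hidden-layer \emph{complex-reaction network} of width $n$ is
\[
f_{CR}(z)=\Big[\sum_{k=1}^n v_k\,\sigma_{cr}(w_k^{\top}z-b_k)-a\Big]_R,
\qquad w_k\in\C^d,\quad v_k,b_k,a\in\C .
\]
It has $O(nd)$ real parameters. The zReLU activation is $\sigma_{cr}(z)=z$ if $[z]_R[z]_I\ge0$, and $\sigma_{cr}(z)=0$ otherwise. (The variant $\sigma_0$ that keeps only the first quadrant satisfies $\sigma_{cr}(z)=\sigma_0(z)-\sigma_0(-z)$, so our constructions carry over with twice the width.)

Our lower bounds concern the class $\cR_N$ of all functions
\[
F(x)=\sum_{k=1}^N g_k(w_k\cdot x),
\]
where the $w_k$ are real vectors and the $g_k:\R\to\R$ are Borel and bounded on bounded sets. The input dimension will be clear from the context. This class contains every one-hidden-layer real-valued network of width $N$ with such activations, even when each neuron has its own, and the weights are unrestricted. It is invariant under affine changes of variable. Similarly, $\cC_N$ is the class of sums $\sum_{k=1}^N g_k(w_k^\top z)$ with $w_k\in\C^d$ and $g_k:\C\to\R$ Borel and bounded on bounded sets. It contains $\cR_N$ and all complex-reaction networks of width $N$.

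We write $\|x\|$ for the Euclidean norm, $\|F\|_\lambda$ for the norm of $L_2(\lambda)$, $t_+=\max(t,0)$, and $\clip(t)=\max(-1,\min(1,t))$. A function is radial if it depends only on $\|x\|$. The uniform probability measure on the unit ball of $\R^D$ is $\beta$. The homogeneous polynomials of degree $m$ on $\R^D$ form a space $\mathcal H_m$ of dimension
\[
\Delta_m=\binom{m+D-1}{m}.
\]
For $D\ge2$, both $\Delta_m$ and $\Delta_m/(m+1)$ are nondecreasing in $m$. For $D\ge3$, we have $\Delta_D\ge2^D$. Constants in $O(\cdot)$ are absolute.

All our complex networks are assembled from two blocks.
\begin{proposition}\label{prop:blocks}
i) For $\tau>0$ and $z_1=x+y\boldsymbol i$, two neurons compute $\psi_\tau(x,y)=\clip(x/\tau)\sgn(y)$ on $\{y\ne0\}$.
ii) For a real affine function $\ell$, one neuron computes $\ell_+$, or $\ell$, on any given bounded set.
\end{proposition}
\begin{pf}
The value $[\sigma_{cr}(z_1)]_R$ is $\max(x,0)$ for $y>0$ and $\min(x,0)$ for $y<0$. Hence
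\[
\psi_\tau(x,y)=\tau^{-1}[\sigma_{cr}(z_1+\tau)-\sigma_{cr}(z_1-\tau)]_R-1 .
\]
For ii), write $\ell(z)=[w^\top z-b]_R$, and choose $[b]_I$ so that $[w^\top z-b]_I>0$ on the set. This gives $\ell_+$, and $\ell=(\ell+c)_+-c$ for large $c$.
\end{pf}

\section{Approximation}\label{sec:approx}
Our main theorem is the following.
\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $1>a_1\ge a_2\ge\cdots>0$ be any sequence tending to zero. There are an absolutely continuous probability measure $\mu$ on the unit ball of $\R^{2d}$ and a radial function $f:\R^{2d}\to\{-1,+1\}$ such that
\begin{itemize}
\item[i)] for every $\delta>0$, some complex-reaction network with two hidden neurons satisfies
\[
\E_{z\sim\mu}(f_{CR}(z)-f(z))^2<\delta;
\]
\item[ii)] for every $N\ge1$ and every $f_R\in\cR_N$,
\[
\E_{z\sim\mu}(f_R(z)-f(z))^2\ge a_N .
\]
\end{itemize}
\end{theorem}
For example, one may take $a_N=0.99$ for all $N\le2^{2^d}$. The conditions $a_1<1$ and $a_N\to0$ are both necessary. The Fourier transform of $f\mu$ is not identically zero, so one sinusoidal neuron always achieves error below $1$, and universal approximation drives the best error to zero. The restriction to one hidden layer is necessary for our example too: its target equals $|\sgn x+\sgn y|-1$ almost surely, where $z_1=x+y\boldsymbol i$, and six ReLUs in two hidden layers approximate this function.

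The proof has three steps. We first find a radial function of $(z_2,\dots,z_d)$ that is hard for real-valued networks. We then record its value in $z_1$, as the sign of $xy$, which two complex neurons can read. Finally, we spread $|x|$ and $|y|$ over many scales. A real neuron mixes $x$ and $y$ effectively at only one ratio of scales, so the record is almost useless to a real-valued network.

For the first step, let $P_0,P_1,\dots$ be obtained by orthonormalizing $1,\|x\|^2,\|x\|^4,\dots$ in $L_2(\beta)$. They form an orthonormal basis of the radial functions.
\begin{lemma}\label{lem:ball}
Let $D\ge2$ and $f=\sum_m c_mP_m\in L_2(\beta)$. Then
\[
\|f-F\|_\beta^2\ge\sum_m c_m^2\Big(1-\frac{Ne_m}{\Delta_m}\Big)_+ ,
\]
with $e_m=1$ for $F\in\cR_N$, and with $e_m=m+1$ for even $D$ and $F\in\cC_N$.
\end{lemma}
Lemma~\ref{lem:ball} says that few neurons capture little of the high-degree part of a radial function. Ridge and polynomial approximation of radial functions were compared, in fixed dimension, by Oskolkov \cite{osk} and by Konovalov, Leviatan and Maiorov \cite{klm}; we need explicit constants and the complex case. The proof, in Appendix~\ref{app:ball}, combines the classical link between ridge functions and orthogonal polynomials on the ball \cite{pet} with a dual form of Vyb\'iral's lower bound for quadrature \cite{vyb}.

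\begin{lemma}\label{lem:shell}
For $D\ge2$ and $M\ge1$, there is a step function $b_0:[0,\infty)\to\{-1,+1\}$ with at most $M$ jumps, all in $(0,1)$, such that $b(x)=b_0(\|x\|)$ satisfies
\[
\|b-F\|_\beta^2\ge1-Ne_M/\Delta_M
\]
for all $N$, in both cases of Lemma~\ref{lem:ball}.
\end{lemma}
\begin{pf}
The Hobby--Rice theorem \cite{hr} states that, for any $M$ functions in $L_1[0,1]$, some $\pm1$-valued step function with at most $M$ jumps integrates to zero against each of them. Apply it to $r^{2j+D-1}$ for $0\le j<M$, and extend the last step to infinity. Then $c_0=\dots=c_{M-1}=0$ and $\sum_m c_m^2=1$. Since $e_m/\Delta_m$ is nonincreasing, Lemma~\ref{lem:ball} gives the claim.
\end{pf}

\begin{lemma}\label{lem:thin}
Let $D\ge2$, let $Z\subset[0,1)$ be finite and nonempty, and put $T_\rho=\{x:\dist(\|x\|,Z)\le\rho\}$. For every $N$ and $\theta>0$, there is $\rho\in(0,1)$ such that $\|F\one_{T_\rho}\|_\beta\le\theta\|F\|_\beta$ for all $F\in\cR_N$.
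\end{lemma}
Lemma~\ref{lem:thin} lets us delete thin shells around the jumps of $b$, so that the target stays exactly radial when $z_1$ is appended. It is proved in Appendix~\ref{app:thin}.

We next make precise when a record is useless to real-valued networks.
\begin{definition}
A pair $(\lambda_+,\lambda_-)$ of compactly supported probability measures on $\R^p$ is \textbf{$(N,\epsilon)$-hidden} if
\[
|\E_{\lambda_+}F-\E_{\lambda_-}F|\le\epsilon\,\|F\|_{\lambda_++\lambda_-}\quad\text{for all }F\in\cR_N .
\]
\end{definition}
Dilating both measures by the same factor preserves this property.

\begin{lemma}\label{lem:transfer}
Let $\pi$ be a compactly supported probability measure on $\R^D$, and let $b:\R^D\to\{-1,+1\}$ be a Borel function with $\|G-b\|_\pi^2\ge\alpha$ for all $G\in\cR_N$. Let $(\lambda_+,\lambda_-)$ be $(N,\epsilon)$-hidden with $\epsilon<1$. Draw $X\sim\pi$ and then $Y\sim\lambda_{b(X)}$. Every $F\in\cR_N$ on $\R^{p+D}$ satisfies
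\[
\E\,(F(Y,X)-b(X))^2\ge(1-\epsilon^2)\,\alpha .
\]
\end{lemma}
The argument is an analogue of the composition of dual witnesses in Boolean complexity \cite{sherstov}; compare also bounded indistinguishability \cite{bivw}.
\begin{pf}
Write $F(y,x)=\sum_k g_k(v_k\cdot y+w_k\cdot x)$. The members of $\cR_N$ on $\R^p$ with the directions $v_1,\dots,v_N$ form a linear space $\mathcal V$ that contains the constants. Map it into $L_2(\lambda_+)\oplus L_2(\lambda_-)$ by $G\mapsto(G,G)$. On the image, the functional $\E_{\lambda_+}G-\E_{\lambda_-}G$ has norm at most $\epsilon$. The Riesz theorem gives $r_\pm$ with $\|r_\pm\|_{\lambda_\pm}\le\epsilon$ and
\[
\int G\,(1-r_+)\dif\lambda_+=\int G\,(1-r_-)\dif\lambda_-\qquad(G\in\mathcal V).
\]
For $G=1$, both sides equal some $c\ge1-\epsilon>0$. The functions $h_\pm=(1-r_\pm)/c$ have mean one, and
\[
\epsilon^2\ge\|1-ch_\pm\|^2_{\lambda_\pm}=1-2c+c^2\|h_\pm\|^2_{\lambda_\pm}\ge1-\|h_\pm\|^{-2}_{\lambda_\pm}.
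\]
Thus $\|h_\pm\|^2_{\lambda_\pm}\le1/(1-\epsilon^2)$.

Since $F(\cdot,x)\in\mathcal V$, the function $\tilde F(x)=\int F(y,x)h_\pm(y)\dif\lambda_\pm(y)$ is the same for both signs. Integrating term by term shows that $\tilde F\in\cR_N$. At each $x$ we use the sign $b(x)$, and Cauchy--Schwarz gives
\[
(\tilde F(x)-b(x))^2\le\frac1{1-\epsilon^2}\int(F(y,x)-b(x))^2\dif\lambda_{b(x)}(y).
\]
It remains to integrate with respect to $\pi$.
\end{pf}

The key lemma is that the two regions distinguished by zReLU carry a hidden pair.
\begin{lemma}\label{lem:quadrant}
For every $N$ and $\epsilon>0$, there is an $(N,\epsilon)$-hidden pair of absolutely continuous measures on $[-1,1]^2$ such that $\lambda_\pm$ is concentrated on $\{\pm xy>0\}$.
\end{lemma}
\begin{pf}
In this proof $C$ denotes constants that depend only on $N$. Take independent variables $S,T$ uniform on $[0,n]$ and $U,V$ uniform on $[-1,1]$. Let $\lambda$ be the law of $(X,Y)=(e^{-S}U,e^{-T}V)$, and let $\lambda_\pm$ be $\lambda$ conditioned on $\pm XY>0$. Since $\lambda_++\lambda_-=2\lambda$ and $n$ is arbitrary, it suffices to prove
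\begin{equation}\label{eq:goal}
|\E\,F(X,Y)\sgn(XY)|\le Cn^{-1/2}\|F\|_\lambda\qquad(F\in\cR_N).
\end{equation}
Let $\varphi\in C_c^\infty(-1,1)$ be $-u^{N-1}/(N-1)!$ times an even cutoff that equals one near zero. Then $\chi=\varphi^{(N)}$ is odd and $\int_0^1\chi=1$.

\emph{Step 1: $F$ is nearly orthogonal to $\chi(U)\chi(V)$.}
Write $F=\sum_k g_k(p_kx+q_ky)$. Fix $s,t$, and put $G(u,v)=F(e^{-s}u,e^{-t}v)$. The $k$-th term of $G$ is annihilated, as a distribution, by an operator $L_k$ of the form $\partial_u+r_k\partial_v$ or $\partial_v+r_k\partial_u$. Here $r_k=0$ if $p_kq_k=0$, and otherwise we choose the form for which
\[
|r_k|=\exp\big(-\big|s-t-\log|p_k/q_k|\big|\big)\le1 .
\]
Put $\omega(s-t)=\sum_k|r_k|$, so that $\|\omega\|_{L_2(\R)}\le N$. If $j$ of the operators have the first form, then
\[
L=\partial_u^{N-j}\partial_v^{\,j}L_1\cdots L_N=\partial_u^N\partial_v^N+L',
\]
where $L'$ has order $2N$ and its coefficients have absolute sum at most $\prod_k(1+|r_k|)-1\le2^N\omega(s-t)$. We have $LG=0$. Testing this against $\varphi(u)\varphi(v)$ yields
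\[
|\E\,G(U,V)\chi(U)\chi(V)|\le C\,\omega(s-t)\,\E|G(U,V)| .
\]
Now average over $(s,t)$. The density of $S-T$ is at most $1/n$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:step1}
|\E\,F(X,Y)\chi(U)\chi(V)|\le C\,\big(\E\,\omega(S-T)^2\big)^{1/2}\|F\|_\lambda\le Cn^{-1/2}\|F\|_\lambda .
\end{equation}

\emph{Step 2: $\chi(U)$ averages to $\sgn X$.}
Let $\bar\chi(x)=\E[\chi(U)\mid X=x]$, so that $|\bar\chi|\le C$. The pair $(X,U)$ has density $1/(2n|x|)$ on $\{e^{-n}\le x/u\le1,\ |u|\le1\}$. Hence, given $X=x$ with $e^{-n}\le|x|<1$, the variable $|U|$ is uniform on $[|x|,1]$. For such $x$,
\[
\bar\chi(x)=\frac{\sgn x}{1-|x|}\int_{|x|}^1\chi,
\qquad\text{and so}\qquad|\bar\chi(x)-\sgn x|\le C|x| .
\]
Moreover, $\E X^2\le1/n$ and $\Pr(|X|<e^{-n})=\E e^{S-n}\le1/n$. Therefore $\E(\bar\chi(X)-\sgn X)^2\le C/n$, which implies
\[
\E\big(\bar\chi(X)\bar\chi(Y)-\sgn(XY)\big)^2\le C/n .
\]
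By independence, the left side of Eq.~\eqref{eq:step1} is $|\E\,F(X,Y)\bar\chi(X)\bar\chi(Y)|$. Eq.~\eqref{eq:goal} follows by Cauchy--Schwarz.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
We first treat one width $N$. Let $D=2d-2$, and choose $M$ large and $\theta\in(0,1)$ small so that
\[
A=(1-\theta)\sqrt{1-N/\Delta_M}-2\theta>0\qquad\text{and}\qquad(1-\theta^2)A^2\ge a_1 .
\]
Take $b$ from Lemma~\ref{lem:shell}. Take $\rho$ from Lemma~\ref{lem:thin}, with $Z$ consisting of $0$ and the jumps of $b_0$. Applying that lemma to $G\in\cR_N$ and to the constant $1$, we get
\[
\|(G-b)\one_{T_\rho}\|_\beta\le\theta\|G\|_\beta+\theta\le\theta\|G-b\|_\beta+2\theta .
\]
Let $\pi$ be $\beta$ conditioned on the complement of $T_\rho$. Then $\|G-b\|_\pi\ge(1-\theta)\|G-b\|_\beta-2\theta\ge A$.

Shrink an $(N,\theta)$-hidden pair from Lemma~\ref{lem:quadrant} into the disc of radius $\rho$. Let $\mu_N$ be the law of $z=(z_1,X)$, where $X\sim\pi$ and $z_1=x+y\boldsymbol i\sim\lambda_{b(X)}$, and put $f_N(z)=b_0(\|z\|)$. This measure is absolutely continuous. We have $\|X\|\le\|z\|\le\|X\|+\rho$, and $\dist(\|X\|,Z)>\rho$. Hence, $\mu_N$-almost surely,
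\[
f_N(z)=b(X)=\sgn(xy)\qquad\text{and}\qquad\rho\le\|z\|\le2 .
\]
Lemma~\ref{lem:transfer} gives $\|F-f_N\|^2_{\mu_N}\ge a_1$ for all $F\in\cR_N$.

Next, dilate the pairs $(\mu_N,f_N)$ one after another so that their annuli are disjoint and lie in the unit ball. This changes neither the lower bounds nor $\sgn(xy)$. Let $f$ equal $f_N$ on the $N$-th annulus and $1$ elsewhere, and put
\[
\mu=\sum_{j\ge1}\frac{a_j-a_{j+1}}{a_1}\,\mu_j .
\]
Since $\cR_N\subseteq\cR_j$ for $j\ge N$, every $f_R\in\cR_N$ has error at least $\sum_{j\ge N}(a_j-a_{j+1})=a_N$. This is ii). Finally, $f=\sgn(xy)$ holds $\mu$-almost everywhere. The network $\psi_\tau$ of Proposition~\ref{prop:blocks} thus has error at most $\mu\{|x|<\tau\}$, which tends to zero with $\tau$. This is i).
\end{pf}

\section{Approximation with Controlled Weights}\label{sec:weights}
Theorem~\ref{thm:main}, like the statement in \cite{zgz}, puts no bound on the weights or on the density. Our second theorem gives an exponential gap in which both have logarithms polynomial in $d$. The real-valued networks remain unrestricted.
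\begin{theorem}\label{thm:weights}
For every $d\ge4$, there are a probability measure $\mu$ on the unit ball of $\R^{2d}$ with density at most $2^{O(d^2)}$, and a radial function $f:\R^{2d}\to\{-1,+1\}$ with at most $d$ jumps along a ray, such that
\begin{itemize}
\item[i)] some complex-reaction network of width $d+6$, with all parameters of modulus at most $2^{O(d^2)}$, satisfies $\|f_{CR}-f\|_\mu^2\le2^{-d}$;
\item[ii)] for every $N\ge1$ and every $f_R\in\cR_N$, we have $\|f_R-f\|_\mu^2\ge1-2^{7-d}N$.
\end{itemize}
\end{theorem}
The proof needs a different hidden pair, since we can no longer afford one scale per real neuron. We record the label as a tiny displacement above or below a piecewise linear graph with $2^m$ slopes. Each real neuron is nearly normal to at most one of these slopes. (Safran \cite{safran} also uses exponentially many regions, of which each neuron can serve only a few.) Near the other pieces, the network is on average almost affine in the height. To detect the displacement, it would then have to reproduce a small square bump in the graph very accurately. Complex neurons can do this, and real neurons cannot.

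Fix an even probability density $\kappa\in C_c^\infty(-1,1)$ with $0\le\hat\kappa\le1$, such as the self-convolution of an even bump. Here $\hat h(\xi)=\int h(x)e^{-2\pi\boldsymbol i\xi\cdot x}\dif x$. For $m\ge1$, put
\[
L=2^{m+2},\qquad\rho=\frac{2^{-m}}{6\|\kappa\|_\infty}<1,\qquad Q_0=[0,\rho]^2,\qquad Q=[-L,L]^2 .
\]
For $s\in\{0,1\}^m$, let $\phi_s(u)=\prod_{j=1}^m\kappa(u_j-2s_j+1)$. These densities are supported in distinct orthants, inside $[-2,2]^m$. On the support of $\phi_s$, the function $\Gamma(u)=\sum_j(u_j)_+$ equals $s\cdot u$.

\begin{lemma}\label{lem:regular}
Let $N\le2^m$.
\begin{itemize}
\item[i)] Every $G\in\cR_N$ on $\R^2$ satisfies $\int_{Q_0}G^2\le\int_{Q\setminus Q_0}G^2$.
\item[ii)] Let $G(u,\theta)=\sum_k g_k(p_k\cdot u+q_k\theta)\in\cR_N$ on $\R^m\times\R$, with $\|p_k\|_\infty\ge|q_k|/2$ for all $k$. Then $A(\theta)=\int G(u,\theta)\phi_s(u)\dif u$ is smooth, and
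\[
\max_{0\le\theta\le1}A''(\theta)^2\le2^{O(m)}\int_{[-L,L]^{m+1}}G^2 .
\]
\end{itemize}
\end{lemma}
Both estimates involve only the sum $G$, so cancellation between huge neurons does no harm. The proof is in Appendix~\ref{app:regular}. We can now build the hidden pair.

\begin{lemma}\label{lem:graph}
There are probability measures $\lambda_\pm$ on points $(\zeta,u,t)\in\R^2\times\R^m\times\R$, with densities at most $2^{O(m^2)}$ and supports in a centered ball of radius $2^{O(m)}$, such that
\begin{itemize}
\item[i)] the pair is $(N,3\sqrt{N/2^m})$-hidden for every $1\le N\le2^m$;
\item[ii)] $\|\Psi\mp1\|_{\lambda_\pm}\le2^{-m/2}/4$, where $\Psi$ is a linear combination of $1$, $t$, the $(u_j)_+$, and four translates of $\psi_\tau(\zeta)$. Its coefficients and $1/\tau$ are at most $2^{O(m^2)}$ in modulus.
\end{itemize}
\end{lemma}
\begin{pf}
Let $\gamma\in(0,1/4]$ be chosen below, and let $u$ have density $2^{-m}\sum_s\phi_s$, independently of $\zeta$. Define
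\begin{itemize}
\item $\nu_\pm$: the law with $\zeta$ uniform on $Q_0$ and $t=\Gamma(u)+\gamma\pm\gamma^2$;
\item $\nu_1$: the law with $\zeta$ uniform on $Q\setminus Q_0$ and $t=\Gamma(u)$.
\end{itemize}
Let $\nu_2$ be uniform on $Q_0\times[-L,L]^m\times[-(m+1)L,(m+1)L]$. We work with
\[
\lambda_\pm=(1-\gamma-\gamma^5)\,\nu_\pm+\gamma\,\nu_1+\gamma^5\nu_2 ,
\]
and smooth these measures at the end.

\emph{Step 1: the pair is hidden.}
Let $F=\sum_k g_k(w_k\cdot\zeta+p_k\cdot u+q_kt)\in\cR_N$. Call $s$ \emph{bad} if $\|p_k+q_ks\|_\infty<|q_k|/2$ for some $k$, and \emph{good} otherwise. By the triangle inequality, each $k$ makes at most one $s$ bad. Put
\[
A_{s,\zeta}(\theta)=\int F(\zeta,u,s\cdot u+\theta)\,\phi_s(u)\dif u ,
\]
and let $\E_\zeta$ denote the average over $Q_0$. Then
\begin{equation}\label{eq:split}
\E_{\lambda_+}F-\E_{\lambda_-}F=(1-\gamma-\gamma^5)\,2^{-m}\sum_s\E_\zeta\big[A_{s,\zeta}(\gamma+\gamma^2)-A_{s,\zeta}(\gamma-\gamma^2)\big].
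\end{equation}
By Cauchy--Schwarz, the bad $s$ contribute at most $\sqrt{N/2^m}\,(\|F\|_{\lambda_+}+\|F\|_{\lambda_-})$ in absolute value.

Let $s$ be good, and write $A=A_{s,\zeta}$. By Lemma~\ref{lem:regular}(ii), $A$ is smooth. Its difference quotients over $[\gamma-\gamma^2,\gamma+\gamma^2]$ and over $[0,\gamma+\gamma^2]$ are values of $A'$ at two points of $[0,2\gamma]$. Hence
\begin{equation}\label{eq:mvt}
|A(\gamma+\gamma^2)-A(\gamma-\gamma^2)|\le2\gamma\big(|A(\gamma+\gamma^2)|+|A(0)|\big)+4\gamma^3\max_{[0,1]}|A''| .
\end{equation}
There is $\Lambda=2^{O(m^2)}$, depending only on $m$, such that
\[
\E_\zeta|A(\gamma+\gamma^2)|\le\Lambda\|F\|_{\nu_+},\qquad
\E_\zeta|A(0)|\le\Lambda\|F\|_{\nu_1},\qquad
\E_\zeta\max_{[0,1]}|A''|\le\Lambda\|F\|_{\nu_2}.
\]
Indeed, the first bound holds with the factor $2^{m/2}$, because the piece $s$ has probability $2^{-m}$. For the second, the function $\zeta\mapsto A_{s,\zeta}(0)$ lies in $\cR_N$, so Lemma~\ref{lem:regular}(i) gives the factor $2^{m/2}\cdot2L/\rho$. For the third, apply Lemma~\ref{lem:regular}(ii) for each $\zeta$. The shear $t=s\cdot u+\theta$ preserves volume and maps $[-L,L]^{m+1}$ into the $(u,t)$-box of $\nu_2$, whose volume is $2^{O(m^2)}$.

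Enlarge $\Lambda$ so that $\Lambda\ge(2m+1)L+1$, and set
\[
\gamma=2^{-m}/(100\Lambda^2).
\]
The norms $\|F\|_{\nu_+}$, $\|F\|_{\nu_1}$ and $\|F\|_{\nu_2}$ are at most $2$, $\gamma^{-1/2}$ and $\gamma^{-5/2}$ times $\|F\|_{\lambda_+}$, respectively. The average of Eq.~\eqref{eq:mvt} over $\zeta$ is therefore at most
\[
(4\gamma+6\sqrt\gamma)\Lambda\|F\|_{\lambda_+}\le10\sqrt\gamma\,\Lambda\|F\|_{\lambda_+}=2^{-m/2}\|F\|_{\lambda_+}.
\]
In total, Eq.~\eqref{eq:split} is at most $(\sqrt2+1)\sqrt{N/2^m}\,\|F\|_{\lambda_++\lambda_-}$ in absolute value.

\emph{Step 2: reading the label.}
The function $\Phi=\gamma^{-2}(t-\Gamma(u)-\gamma\one_{Q_0}(\zeta))$ equals $\pm1$ under $\nu_\pm$ and $0$ under $\nu_1$. Under $\nu_2$, we have $|\Phi|\le\Lambda\gamma^{-2}$. Thus
\[
\|\Phi\mp1\|^2_{\lambda_\pm}\le\gamma+4\Lambda^2\gamma\le2^{-m}/20 .
\]
For almost every $\zeta=(x,y)$,
\[
\one_{Q_0}(\zeta)=\tfrac14\big(\sgn x-\sgn(x-\rho)\big)\big(\sgn y-\sgn(y-\rho)\big).
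\]
Replace $\sgn$ by $\clip(\cdot/\tau)$ in the first factor, with $\tau=\rho\gamma^4/4$. This turns $\Phi$ into a function $\Psi$ of the required form. We have $|\Psi-\Phi|\le1/\gamma$, and the two agree almost surely unless $x$ is within $\tau$ of $\{0,\rho\}$. The density of $x$ is at most $1/\rho$, so $\|\Psi-\Phi\|_{\lambda_\pm}\le\gamma$.

\emph{Step 3: smoothing.}
Add to $t$ an independent variable uniform on $[-\gamma^3,\gamma^3]$. The new measures have densities at most $2^{O(m^2)}$, and their supports have radius $2^{O(m)}$. Averaging $F$ over this noise gives another member of $\cR_N$, so i) is preserved by Jensen's inequality. The noise changes $\Psi$ by at most $\gamma$. Since $2^{-m/2}/\sqrt{20}+2\gamma\le2^{-m/2}/4$, we obtain ii).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:weights}]
Take $b$ from Lemma~\ref{lem:shell} with $D=M=d$. Take $\lambda_\pm$ from Lemma~\ref{lem:graph} with $m=d-3$, and shrink them into the ball of radius $4^{-d}$ in $\R^d$. Let $\mu$ be the law of $z=(Y,X)$, where $X\sim\beta$ and $Y\sim\lambda_{b(X)}$, with $\zeta$ placed in the coordinate $z_1$. Its density is at most $2^{O(d^2)}$. Put $f(z)=b_0(\|z\|)$.

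We have $0\le\|z\|^2-\|X\|^2\le16^{-d}$, the density of $\|X\|^2$ is at most $d/2$, and $b_0$ has at most $d$ jumps. Therefore
\begin{equation}\label{eq:mismatch}
\|f-b(X)\|^2_\mu\le4\cdot d\cdot\tfrac d2\cdot16^{-d}\le4^{-d}.
\end{equation}
By Proposition~\ref{prop:blocks}, the rescaled $\Psi$ is computed $\mu$-almost everywhere by $1+m+8=d+6$ neurons with parameters at most $2^{O(d^2)}$. Its distance from $f$ is at most $2^{-m/2}/4+2^{-d}\le2^{-d/2}$. This gives i).

For ii), we may assume $N<2^{d-7}$. Lemmas~\ref{lem:shell} and~\ref{lem:transfer}, with $\epsilon^2=72N/2^d$, give
\[
\|f_R-b(X)\|_\mu^2\ge(1-72N/2^d)(1-N/2^d)\ge1-73N/2^d .
\]
By Eq.~\eqref{eq:mismatch}, $\|f_R-f\|_\mu^2\ge1-73N/2^d-2\cdot2^{-d}\ge1-2^{7-d}N$. A final dilation by $1/2$ moves $\mu$ into the unit ball.
\end{pf}

\section{Approximation under the Uniform Measure}\label{sec:uniform}
The measures above are designed for the separation and are not rotation invariant. Our third theorem shows that the uniform measure cannot take their place.
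\begin{theorem}\label{thm:uniform}
Let $d\ge2$ and $D=2d$. For every radial $f\in L_2(\beta)$ and every $N\ge1$,
\[
\inf_{F\in\cR_{48N^3}}\|f-F\|_\beta^2\le2\inf_{F\in\cC_N}\|f-F\|_\beta^2 .
\]
\end{theorem}
The reason is that Lemma~\ref{lem:ball} limits complex neurons almost as much as real ones. The same observation gives a concrete hard function.
\begin{proposition}\label{prop:lip}
For $d\ge3$, there is an $O(d^2)$-Lipschitz radial function $g:\R^{2d}\to[-1,1]$, supported on $\{1/2\le\|x\|\le1\}$, such that $\|g-F\|_\beta\ge1/2$ for all $F\in\cC_N$ with $N\le4^d/(8d+4)$.
\end{proposition}
\begin{pf}
Lemma~\ref{lem:shell} with $M=D=2d$ gives $\|b-F\|_\beta^2\ge3/4$. Let $Z$ consist of $[0,1/2]$, $[1,\infty)$ and the jumps of $b_0$. Put $\epsilon=1/(64D(D+1))$ and $g(x)=b(x)\min\{1,\dist(\|x\|,Z)/\epsilon\}$, which is $(1/\epsilon)$-Lipschitz. The density of $\|x\|$ is at most $D$, so $\|g-b\|_\beta^2\le2^{-D}+D(2D+2)\epsilon\le1/16$. The triangle inequality finishes the proof.
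\end{pf}

Proposition~\ref{prop:lip} has two consequences. First, \cite[Lemma 3]{zgz} asserts that every $L$-Lipschitz radial function supported on $\{R/2\le\|x\|\le R\}$, with $R=\Theta(\sqrt d)$, is uniformly $\delta$-approximated by $O(Ld^{7/4}/\delta)$ complex neurons. A dilation of $g$ contradicts this for $\delta=1/4$ and large $d$, for every locally bounded Borel activation. The upper bound in \cite[Theorem 2]{zgz} is derived from that lemma. The statement of that theorem is nevertheless true for $d\ge2$, by Theorem~\ref{thm:main}.

Second, $g$ is uniformly approximated on the ball by ReLU networks with two hidden layers and polynomial width: as in \cite{es}, the first layer approximates $\|x\|^2$ and the second the profile. After dilation, $g$ is $1$-Lipschitz on a ball of radius $O(d^2)$. Since $\cR_N\subseteq\cC_N$, this is an exponential depth separation with unrestricted weights and polynomial support radius, a combination left open in \cite[Section 1]{safran}.

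\begin{pf}[Proof of Theorem~\ref{thm:uniform}]
Let $M$ be the least integer with $\Delta_M\ge2N(M+1)$. It exists because $D\ge4$, and $M\ge1$. By Lemma~\ref{lem:ball}, every $F\in\cC_N$ has squared error at least $\frac12\sum_{m\ge M}c_m^2$. It thus suffices to show that $\sum_{m<M}c_mP_m$, a polynomial of degree at most $n=2M-2$, belongs to $\cR_{48N^3}$.

Choose $\Delta_n$ vectors $w_k$ such that the powers $(w_k\cdot x)^n$ span $\mathcal H_n$. By differentiation, the powers $(w_k\cdot x)^j$ span $\mathcal H_j$ for each $j\le n$. So the polynomial lies in $\cR_{\Delta_n}$. By minimality, $M^3/6\le\Delta_{M-1}<2NM$, whence $M^2<12N$. Every monomial of degree $n$ is a product of two of degree $M-1$, so $\Delta_n\le\Delta_{M-1}^2<4N^2M^2<48N^3$.
\end{pf}

\section{Conclusions}\label{sec:conc}
No width depending only on the dimension allows a shallow real-valued network to imitate two zReLU neurons under all input distributions, even for radial targets and even with error close to trivial. An exponential gap survives when weights and densities are at most $2^{O(d^2)}$. These gaps come from the discontinuous gate of zReLU and from the choice of measure, since radial symmetry alone gives at most a cubic gap on the ball. Two questions remain: whether standard continuous complex activations admit similar separations, and whether gradient descent can find the networks constructed here.

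\begin{thebibliography}{99}\small
\bibitem{bivw} A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.
\bibitem{bgo} C. Bortolotto, F. Ganacim, and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
\bibitem{daniely} A. Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.
\bibitem{ds} P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Stat. Comput.}, 5, 1984.
\bibitem{es} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.
\bibitem{gssv} P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
\bibitem{hr} C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16, 1965.
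\bibitem{klm} V. N. Konovalov, D. Leviatan, and V. E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. \emph{J. Approx. Theory}, 152, 2008.
\bibitem{llps} M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
\bibitem{osk} K. I. Oskolkov. Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas. \emph{Proc. Steklov Inst. Math.}, 219, 1997.
\bibitem{pet} P. P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.}, 30, 1998.
\bibitem{safran} I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{sherstov} A. A. Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.}, 42, 2013.
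\bibitem{trabelsi} C. Trabelsi et al. Deep complex networks. In \emph{ICLR}, 2018.
\bibitem{voigt} F. Voigtlaender. The universal approximation theorem for complex-valued neural networks. arXiv:2012.03351, 2020.
\bibitem{vyb} J. Vyb\'iral. A variant of Schur's product theorem and its applications. arXiv:1909.11726, 2019.
\bibitem{wu23} J.-H. Wu, S.-Q. Zhang, Y. Jiang, and Z.-H. Zhou. Complex-valued neurons can learn more but slower than real-valued neurons via gradient descent. In \emph{NeurIPS}, 2023.
\bibitem{wu26} J.-H. Wu, S.-Q. Zhang, Y. Jiang, and Z.-H. Zhou. Reparameterized complex-valued neurons can efficiently learn more than real-valued neurons via gradient descent. \emph{JMLR}, 27(38), 2026.
\bibitem{zgz} S.-Q. Zhang, W. Gao, and Z.-H. Zhou. Towards understanding theoretical advantages of complex-reaction networks. arXiv:2108.06711, 2021. Our numbering and comments refer to this preprint.
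\end{thebibliography}

\appendix
\section{Complete Proofs for Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
Let $\mathcal V_n$ be the space of polynomials of degree at most $n$ that are orthogonal in $L_2(\beta)$ to all polynomials of degree below $n$. These spaces are mutually orthogonal and invariant under orthogonal maps, and $\dim\mathcal V_n=\Delta_n$. Averaging over rotations shows that $P_m\in\mathcal V_{2m}$. Let $\varsigma$ be the uniform probability measure on the unit sphere $\mathbb S$, and regard $\mathcal H_n$ as a subspace of $L_2(\varsigma)$.

\emph{Step 1: restriction to the sphere.}
For $p\in\mathcal V_n$, the polynomial $x\cdot\nabla p-np$ has degree below $n$, so it is orthogonal to $p$. The divergence theorem for the field $p(x)^2x$ then gives
\[
\|p\|_\varsigma^2=(1+2n/D)\,\|p\|_\beta^2 .
\]
The odd part of $p\in\mathcal V_{2m}$ lies in $\mathcal V_{2m}$ and has lower degree, so it vanishes. Hence $p$ agrees on $\mathbb S$ with a member of $\mathcal H_{2m}$. The dimensions match, and $P_m$ is constant on $\mathbb S$. A scalar multiple of the restriction map is therefore a bijective isometry $J:\mathcal V_{2m}\to\mathcal H_{2m}$ with $JP_m=1$.

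\emph{Step 2: zeros give orthogonality.}
Let $p\in\mathcal V_n$ vanish at $w\in\mathbb S$. Given $w\cdot x=t$, we have $x=tw+\sqrt{1-t^2}\,y$ with $y$ uniform in the unit ball of $w^\perp$. Terms of odd degree in $y$ average to zero. So $\E[p\mid w\cdot x=t]$ is a polynomial in $t$ of degree at most $n$, whose value at $t=1$ is $p(w)=0$. Write it as $(1-t)r(t)$ with $\deg r<n$. Then
\[
0=\E_\beta[p(x)\,r(w\cdot x)]=\E_\beta[(1-w\cdot x)\,r(w\cdot x)^2],
\]
which forces $r=0$. Thus $p$ is orthogonal to every square-integrable function of $w\cdot x$.

Now suppose that $p$ vanishes on $\mathbb S\cap E$ for a subspace $E$. The powers of $w\cdot x$ with $w\in E$ span all polynomials in the projection of $x$ onto $E$. By density, $p$ is orthogonal to every square-integrable function of that projection.

\emph{Step 3: a sum of squares.}
The $k$-th term of $F$ depends only on the projection onto a subspace $E_k$. This is a line for $\cR_N$ and a real plane for $\cC_N$. The homogeneous polynomials of degree $m$ on $E_k$ have dimension $e_m$. So the space $\mathcal W\subseteq\mathcal H_m$ of polynomials that vanish on every $E_k$ satisfies
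\[
\theta_m:=\dim\mathcal W/\Delta_m\ge(1-Ne_m/\Delta_m)_+ .
\]
Let $q=\Delta_m^{-1}\sum_jY_j^2\in\mathcal H_{2m}$, where $(Y_j)$ is an orthonormal basis of $\mathcal W$. The corresponding sum for an orthonormal basis of all of $\mathcal H_m$ does not depend on the basis. It is therefore rotation invariant, and equals $1$ on $\mathbb S$. Hence $0\le q\le1$ on $\mathbb S$, and $\E_\varsigma q=\theta_m$.

The polynomial $p_m=J^{-1}q$ thus satisfies $\langle p_m,P_m\rangle_\beta=\theta_m$ and $\|p_m\|_\beta^2\le\theta_m$. By Step 2 it is orthogonal to $F$, so $\langle f-F,p_m\rangle_\beta=c_m\theta_m$. The $p_m$ are mutually orthogonal, and Bessel's inequality gives
\[
\|f-F\|_\beta^2\ge\sum_{m:\,\theta_m>0}\frac{c_m^2\theta_m^2}{\|p_m\|_\beta^2}\ge\sum_m c_m^2\theta_m .
\]
The lemma follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:thin}}\label{app:thin}
Here, as in Lemmas~\ref{lem:quadrant} and~\ref{lem:regular}, we use the classical fact that $N$ directional differences or derivatives annihilate a sum of $N$ ridge functions \cite{ds}.

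Put $\ell=(1-\max Z)/(2N)$, and let $\rho\le N\ell$. Given $F=\sum_kg_k(w_k\cdot x)$, choose unit vectors $v_k\perp w_k$ and independent $t_k$ uniform on $[0,\ell]$. For $I\subseteq\{1,\dots,N\}$, let $v_I=\sum_{k\in I}t_kv_k$. Then $\sum_I(-1)^{|I|}F(x+v_I)=0$, and so
\[
F(x)^2\le2^N\sum_{I\ne\emptyset}\E\,F(x+v_I)^2 .
\]
For $x\in T_\rho$, all the points $x+v_I$ lie in the unit ball. Integrating over $T_\rho$ gives
\[
\|F\one_{T_\rho}\|_\beta^2\le2^N\sum_{I\ne\emptyset}\int F(y)^2\Pr(y-v_I\in T_\rho)\dif\beta(y).
\]
A line meets the shell around a radius $r\in Z$ in length at most $2\sqrt{(r+\rho)^2-(r-\rho)_+^2}\le4\sqrt\rho$. Conditioning on all but one of the $t_k$ with $k\in I$, we see that each probability is at most $4|Z|\sqrt\rho/\ell$. It suffices to choose $\rho$ with $4^{N+1}|Z|\sqrt\rho/\ell\le\theta^2$. \hfill$\square$

\section{Complete Proofs for Theorem~\ref{thm:weights}}

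\subsection{An Averaging Inequality}
\begin{lemma}\label{lem:avg}
Let $G=\sum_kg_k(w_k\cdot x)\in\cR_N$ on $\R^p$, and let $v_k\perp w_k$ with $\|v_k\|_\infty\le2$. If $h\in L_2(\R^p)$ is supported in a compact set $K$, then
\[
\Big|\int Gh\Big|^2\le\Big(\int_{K+[-2N,2N]^p}G^2\Big)\sum_{k=1}^N\int|\hat h(\xi)|^2\,\hat\kappa(v_k\cdot\xi)\dif\xi .
\]
\end{lemma}
\begin{pf}
Define commuting operators by $B_kh(x)=\int h(x-rv_k)\kappa(r)\dif r$, and let $h_0=\prod_k(I-B_k)h$. The $k$-th term of $G$ is invariant along $v_k$, so it integrates to zero against $h_0$. Thus $\int Gh=\int G(h-h_0)$. The function $h-h_0$ is supported in $K+[-2N,2N]^p$. Its Fourier transform is $\hat h(\xi)$ times $1-\prod_k(1-\hat\kappa(v_k\cdot\xi))$. This factor lies in $[0,1]$ and is at most $\sum_k\hat\kappa(v_k\cdot\xi)$, so its square obeys the same bound. Now apply Cauchy--Schwarz and Plancherel.
\end{pf}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
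For i), apply Lemma~\ref{lem:avg} with unit vectors $v_k$ and $h=G\one_{Q_0}$. The diameter of $Q_0$ is $\sqrt2\rho$, so
\[
\int|\hat h(\xi)|^2\hat\kappa(v_k\cdot\xi)\dif\xi=\int\kappa(r)\,\langle h,h(\cdot-rv_k)\rangle\dif r\le3\rho\|\kappa\|_\infty\int_{Q_0}G^2 .
\]
Since $3N\rho\|\kappa\|_\infty\le1/2$, we obtain $\int_{Q_0}G^2\le\frac12\int_QG^2$, which is the claim.

For ii), the hypothesis gives an index $j_k$ and a number $|r_k|\le2$ such that $v_k=(r_k\boldsymbol e_{j_k},1)$ is orthogonal to $(p_k,q_k)$. Here $\boldsymbol e_j$ is the $j$-th coordinate vector. The $k$-th term of $A(\theta)$ equals $\int g_k(p_k\cdot u)\,\phi_s(u+r_k\theta\boldsymbol e_{j_k})\dif u$, so $A$ is smooth.

Fix $\theta_0\in[0,1]$ and $\epsilon\in(0,1]$, and let $\kappa_\epsilon=\epsilon^{-1}\kappa(\cdot/\epsilon)$. The function $h(u,\theta)=\phi_s(u)\kappa_\epsilon''(\theta-\theta_0)$ is supported in $[-2,2]^{m+1}$ and satisfies $|\hat h(\xi,\omega)|\le(2\pi\omega)^2\prod_j\hat\kappa(\xi_j)$. Since $\hat\kappa$ is a Schwartz function, there is an absolute constant $C$ with
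\[
\iint|\hat h(\xi,\omega)|^2\,\hat\kappa(\omega+r_k\xi_{j_k})\dif\omega\dif\xi\le C\int(1+\xi_{j_k}^4)\prod_j\hat\kappa(\xi_j)^2\dif\xi\le2^{O(m)},
\]
uniformly in $\epsilon$. We have $N\le2^m$ and $2+2N\le L$, so Lemma~\ref{lem:avg} gives
\[
\big((A''*\kappa_\epsilon)(\theta_0)\big)^2=\Big|\int Gh\Big|^2\le2^{O(m)}\int_{[-L,L]^{m+1}}G^2 .
\]
Letting $\epsilon\to0$ proves ii). \hfill$\square$

\end{document}
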